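# The Worst-Case Size of Permutation Goodness-of-fit Tests That Re-sort the Residuals in Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cumulative sums of residuals, sorted by the fitted values, are a standard check of a linear model. Blagus, Peterlin and Stare calibrate them by permuting the residuals, refitting and sorting again. They prove validity under continuity assumptions that exclude tied and nearly tied means. We study the tests without these assumptions, for a fixed number $p$ of parameters, i.i.d. errors with finite variance and a growing number of permutations. Consider convergent, non-saturated designs with finitely many distinct covariate vectors, which may move with the sample size, and a diverging signal. For these, the limiting rejection probability divided by the nominal level $\alpha$ converges as $\alpha\to0$. The supremum of this ratio is exactly $(4/3)^{(p-2)/2}$, for both the Kolmogorov–Smirnov and the Cramér–von Mises statistic. Over all non-saturated designs with vanishing leverages, a number of covariates of order $\log(1/\alpha)$ is necessary and sufficient to raise the asymptotic size of the Cramér–von Mises test to $1/2$. The failure also occurs in an ordinary two-treatment block design. With many blocks, no block effects and a treatment effect of order $n^{-1/2}$, both tests can reject the true model with probability arbitrarily close to one. Keeping the original ordering gives the correct asymptotic size in all these designs.

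## 1 Introduction

We consider the linear regression model

$$Y_i=\beta_0+x_i^T\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with fixed covariates $x_i\in\mathbb R^d$, $d\ge1$, and $p=d+1$ parameters. The errors are i.i.d. with mean zero and variance $\sigma^2$. Let $\hat Y_i$, $e_i$ and $\hat\sigma^2$ be the least-squares fitted values, the residuals and the residual mean square. The hypothesis $H_0$ that (1) holds can be tested with the process

$$W_n(t)=\frac1{\sqrt{n\hat\sigma^2}}\sum_{i=1}^n e_iI(\hat Y_i\le t).$$

Blagus, Peterlin and Stare (2019) obtain a reference distribution by adding permuted residuals to the fitted values and repeating the whole analysis. In particular, the new residuals are sorted by the new fitted values. Their Theorem 1 justifies this under two continuity conditions, their (A3) and (A4). Their Remark 3 adds that one could equally keep the original ordering.

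The continuity conditions fail when many observations have equal or nearly equal means. This happens, for example, with categorical covariates whose effects are absent or weak. Estimation noise then decides the ordering. The data carry one copy of this noise, whereas a permuted sample carries two. It is not clear in advance whether this matters, because with normal errors the residuals are independent of the ordering and the process is centered.

We show that it does matter, and we measure by how much. For discrete designs with a diverging signal, the largest factor by which a small nominal level can be exceeded is $(4/3)^{(p-2)/2}$ (Theorem 2). Thus two covariates already suffice for failure, and the factor is about 10 for $p=18$. Theorem 3 gives bounds at every level. Theorem 4 treats a block design at conventional levels. In a limit with many blocks and no block effects, the 5% goodness-of-fit test rejects as often as the $z$-statistic for the *treatment* exceeds 3.97 in absolute value. All these results concern a correct model with homoscedastic errors, and all apply to normal errors.

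### 1.1 Existing approaches

The simulation method of Su and Wei (1991) and Lin, Wei and Ying (2002) holds the ordering fixed. Stute, González Manteiga and Presedo Quindimil (1998) bootstrap a process indexed by the covariates. The permutation scheme of Blagus et al. (2019) is that of Freedman and Lane (1983), followed by re-sorting.

The closest recent results concern linear mixed models and keep the fitted ordering. Peterlin (2026a) gives a rotation test that is exact for normal errors. Peterlin (2026b) proves asymptotic validity in general designs for normal errors. For other errors he uses smooth weights or further conditions on the design. Neither these results nor the theorem of Blagus et al. determine the size of the re-sorted test when the ordering stays random in the limit, and we know of no result that does.

It is well known that resampling can fail near a non-regular parameter value because the estimation error enters twice (Beran, 1997; Andrews, 2000; Cavaliere and Georgiev, 2020). Pötscher and Preinerstorfer (2020) study the worst-case size of bootstrap tests for coefficients under heteroscedasticity. Our contribution is to find how much of this failure actual regression designs can produce for the two cumulative residual statistics.

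## 2 The goodness-of-fit tests and their asymptotic size

We first fix the notation and reduce the permutation test to a Gaussian problem. We then bound its size from both sides. The proofs are in the Supplementary material.

### 2.1 Notation

The tests are unchanged by affine transformations of the covariates and by rescaling the response. We therefore take $\sigma=1$, $\sum_i x_i=0$ and $\sum_i x_ix_i^T=I_d$. In these coordinates $|\beta|^2$ is the noncentrality parameter of the overall $F$-test. Both the design and $\beta$ may depend on $n$.

Let $X$ be the $n\times d$ matrix with rows $x_i^T$, let $P=n^{-1}\mathbf 1\mathbf 1^T+XX^T$, and let $M=I-P$. Then $\hat\beta=\beta+X^T\epsilon$ and $e=M\epsilon$. For $b\in\mathbb R^d$, $v\in\mathbb R^n$ and a set $S$ of indices, put

$$S_i(b)=\{j:x_j^Tb\le x_i^Tb\},\qquad v(S)=n^{-1/2}\mathbf 1_S^TMv .$$

We write $\phi$ for the standard normal density in any dimension, $*$ for convolution, and $\bar\Phi$ for the standard normal tail function.

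### 2.2 The goodness-of-fit tests

The Kolmogorov–Smirnov (KS) statistic and the square root of the Cramér–von Mises (CvM) statistic correspond to the seminorms

$$\|v\|_b=\max_i|v(S_i(b))|\qquad\text{and}\qquad\|v\|_b=\Big\{\frac1n\sum_i v(S_i(b))^2\Big\}^{1/2}.$$

For either choice, the observed statistic and its $k$th permuted version are

$$T=\|\epsilon\|_{\hat\beta}/\hat\sigma,\qquad T^k=\|\Pi_ke\|_{\hat\beta^k}/\hat\sigma_k,\qquad\hat\beta^k=\hat\beta+X^T\Pi_ke .$$

Here the $\Pi_k$ are independent uniform permutation matrices, and $\hat\sigma_k^2=|M\Pi_ke|^2/(n-p)$. The test rejects when

$$Q_n=\frac{1}{K+1}\Big(1+\sum_{k=1}^KI(T^k\ge T)\Big)\le\alpha .$$

We let $K=K_n\to\infty$; using all permutations gives the same results. The *fixed-order* test uses $\hat\beta$ in place of $\hat\beta^k$. Unless a statistic is named, each result holds for both.

### 2.3 Assumptions

The dimension $d$ is fixed as $n\to\infty$. The following assumptions replace those of Blagus et al.

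* **(A1)** The errors are i.i.d. from a fixed distribution with mean zero and positive finite variance.
* **(A2)** $\max_iP_{ii}\to0$.
* **(A3)** There is $c_0>0$ such that, for large $n$, any $p$ points of $\mathbb R^d$ carry at most $(1-c_0)n$ of the $x_i$.

Assumption (A3) says that the model is not asymptotically saturated, so there is something to test. Nothing is assumed about $\beta$.

A sequence of designs and slopes is called *discrete* if the following holds for some fixed $J>p$. The indices split into sets $I_1,\dots,I_J$ with positive limiting shares, and $x_i=y_j$ on $I_j$. The points $y_j$ are distinct and may depend on $n$. Such a sequence satisfies (A2) and (A3).

As part of the definition, we require convergence of the numbers $n^{-1}\mathbf 1_{I_j}^TM\mathbf 1_{I_l}$, of the unit vectors $u_{jl}=(y_j-y_l)/|y_j-y_l|$, and of $u_{jl}^T\beta$ in $[-\infty,\infty]$. This can always be arranged along a subsequence.

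### 2.4 Convergence under the null hypothesis

Let $Z,Z'\sim N(0,I_d)$ and $g,g'\sim N(0,I_n)$ be independent, and define

$$\tilde Q_n=\Pr\big(\|g'\|_{\beta+Z+Z'}\ge\|g\|_{\beta+Z}\ \big|\ Z,g\big). \tag{2}$$

**Theorem 1.** *Assume $H_0$ and (A1)–(A3).*

*(i) The bounded Lipschitz distance between the laws of $Q_n$ and $\tilde Q_n$ tends to zero.*

*(ii) The $p$-value of the fixed-order test converges in distribution to the uniform law on $[0,1]$.*

*(iii) For a discrete design, $R(\alpha)=\lim_n\Pr(Q_n\le\alpha)$ exists for every $\alpha\in(0,1)$ and does not depend on the error distribution.*

**Remark 1.** The fixed-order test thus needs no continuity condition. Any asymptotic size distortion is caused by the term $Z'$ in (2), that is, by re-sorting.

### 2.5 The worst-case size

The next theorem is the main result.

**Theorem 2.** *Assume $H_0$ and (A1). For every discrete design the limit*

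$$\Lambda=\lim_{\alpha\to0}R(\alpha)/\alpha$$

*exists and is at most $(4/3)^{d/2}$. Over discrete designs with $|\beta|\to\infty$,*

$$\sup\Lambda=(4/3)^{(d-1)/2}.$$

**Remark 2.** The proof gives the formula

$$\Lambda=\Lambda(w):=\int\frac{w(z)}{(\phi*w)(z)}\,\phi(z)\,dz. \tag{3}$$

Here $w(z)$ is the relative weight of the upper tail of the statistic when the estimation error equals $z$. We show that a Gaussian $w$ maximizes (3), and we construct designs that come arbitrarily close to this maximum. In their original coordinates these designs have bounded covariates, a nonsingular limiting covariance matrix and a fixed nonzero slope. They therefore meet the usual moment and design conditions, but not the continuity conditions of Blagus et al.

To cover all levels, let $\mathrm{Size}_d(\alpha)$ be the supremum of $\limsup_n\Pr(Q_n\le\alpha)$ over all sequences of null models satisfying (A1)–(A3).

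**Theorem 3.** *Let $\alpha\in(0,1)$.*

*(i) $\mathrm{Size}_d(\alpha)\le3d\,(4/3)^{d/2}\alpha$.*

*(ii) There are absolute constants $c,C>0$ such that, for the CvM statistic and $d\ge2$,*

$$\mathrm{Size}_d(\alpha)\ge1-Ce^{-cd}/\alpha .$$

**Remark 3.** Part (i) uses nothing about the form of the statistic. Its role is to show that designs which are not discrete cannot improve the exponential rate in Theorem 2. Together, the two parts show that the smallest $d$ for which the CvM test has size at least $1/2$ is of order $\log(1/\alpha)$ as $\alpha\to0$.

## 3 Application to a block design

The designs behind Theorems 2 and 3 are built for the purpose. We now consider a standard one, with $L\ge2$ blocks, two treatments coded $\pm1$, and $r$ observations in each cell, so that $n=2Lr$. The additive model, with block effects and a treatment coefficient $\tau$, is fitted. Since $2L>p=L+1$, the design is discrete.

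For $t\ge0$ put

$$\psi(t)=\bar\Phi\big((\sqrt2-1)t\big)+\bar\Phi\big((\sqrt2+1)t\big),$$

and let $t_\alpha$ be the solution of $\psi(t_\alpha)=\alpha$.

**Theorem 4.** *Assume (A1). Suppose that the additive model holds with equal block effects and $\tau=\sigma b/\sqrt n$, for a fixed $b\in\mathbb R$. Then, with $\zeta\sim N(0,1)$,*

$$\lim_{L\to\infty}\ \lim_{r\to\infty}\Pr(Q_n\le\alpha)=\Pr(|b+\zeta|\ge t_\alpha).$$

*Consequently $\mathrm{Size}_d(\alpha)\to1$ as $d\to\infty$, for every $\alpha\in(0,1)$ and both statistics.*

**Remark 4.** The variable $b+\zeta$ is the limit of the $z$-statistic for the treatment, and $t_{0.05}\approx3.97$. The limiting type I error of the 5% test is about $7\times10^{-5}$ for $b=0$, and about $0.98$ for $b=6$.

The mechanism is simple. Residuals sum to zero within a block, so only blocks whose two fitted values lie on opposite sides of $t$ contribute to $W_n(t)$. Re-sorting spreads the estimated block effects by a factor $\sqrt2$. Fewer blocks then straddle any given threshold, and the permuted processes are too small.

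## 4 Discussion

The continuity assumptions of Blagus et al. (2019) cannot be dropped for the test they propose. Under (A1)–(A3) they can be dropped for the fixed-order variant in their Remark 3. That variant also saves a sort in each permutation, so we recommend it.

Our results are asymptotic. Theorem 2 lets $\alpha\to0$ after $n\to\infty$, and Theorem 4 gives no rate in the number of blocks. We have not studied finite samples numerically.

Three gaps remain. When $|\beta|$ is not required to diverge, the supremum of $\Lambda$ is determined only up to a factor $(4/3)^{1/2}$. The uniform bound in Theorem 3(i) exceeds the constant of Theorem 2 by a factor of order $d$. Finally, we do not know whether order $\log(1/\alpha)$ covariates suffice to raise the size of the KS test to $1/2$.

## Supplementary material

In S1 and S3, constants denoted by $C$ may depend on $d$ and, in S3, on the limiting design, but not on $n$.

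### S1 Proof of Theorem 1

Let $\mathcal S$ consist of the empty set and all index sets cut off by closed half-spaces. Put

$$\|v\|_{\mathcal S}=\max_{S\in\mathcal S}|v(S)|,\qquad\omega_v(\delta)=\max\{|v(S)-v(S')|:S,S'\in\mathcal S,\ |S\triangle S'|\le\delta n\}.$$

**Step 1: maximal inequalities.** The class $\mathcal S$ has VC dimension at most $d+1$. For independent random signs $s_i$, fixed $a\in\mathbb R^n$ and $0<\delta\le1$, Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4) gives

$$E\max_S\Big|\sum_{i\in S}s_ia_i\Big|\le C|a|,\qquad E\max_{|S\triangle S'|\le\delta n}\Big|\sum_is_i(\mathbf 1_S-\mathbf 1_{S'})_i\Big|\le C\sqrt{n\delta\log(e/\delta)}. \tag{4}$$

Let $v$ have i.i.d. entries from a fixed law with mean zero and variance one. Symmetrize and truncate at $\lambda$. Apply the contraction principle and the second bound in (4) to the bounded part, and the first bound to the rest. The projection term in $v(S)-v(S')$ is at most $\sqrt\delta\,|Pv|$, and $E|Pv|^2=p$. Hence

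$$E\omega_v(\delta)\le C\lambda\sqrt{\delta\log(e/\delta)}+C\{Ev_1^2I(|v_1|>\lambda)\}^{1/2}+\sqrt{p\delta}.$$

It follows that

$$\sup_nE\|v\|_{\mathcal S}<\infty,\qquad\lim_{\delta\to0}\sup_nE\omega_v(\delta)=0. \tag{5}$$

Next let $v=\Pi D$, with $D$ fixed and $\Pi$ uniform. We claim that

$$E|X^Tv|^2\le\frac{d|D|^2}{n-1},\qquad E\|v\|_{\mathcal S}\le\frac{C|D|}{\sqrt n}. \tag{6}$$

We may assume that $D$ is centered. The first bound follows from the covariance matrix of $v$, and it controls the projection term in the second.

For the remaining term, let $\rho$ be an independent uniform involution with $\lfloor n/2\rfloor$ transpositions. Then $E_\rho(v_i-v_{\rho(i)})=c_nv_i$ with $c_n\ge1$. By Jensen's inequality it suffices to bound $E\max_S|\sum_{i\in S}(v_i-v_{\rho(i)})|$. Given $\rho$ and the unordered pairs of values, the differences within pairs have independent symmetric signs. Apply the first bound in (4) separately to the first and to the second members of the pairs. This proves (6).

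**Step 2: coupling.** We use the rank coupling of Hájek (1961). Fix $K$, and let $\epsilon^1,\dots,\epsilon^K$ be independent copies of $\epsilon$. Let $\Pi_k$ place the $l$th smallest residual at the position of the $l$th smallest entry of $\epsilon^k$, with ties broken at random. Given the data, the $\Pi_k$ are independent and uniform.

The vector $\Pi_ke-\epsilon^k$ is a uniform permutation of the difference between the two vectors of order statistics. Its mean square is the squared 2-Wasserstein distance between the two empirical laws. This tends to zero in probability, because $|e-\epsilon|=O_P(1)$ and the empirical laws of $\epsilon$ and $\epsilon^k$ both converge to the error law in that distance. By (6),

$$\|\Pi_ke-\epsilon^k\|_{\mathcal S}=o_P(1),\qquad X^T\Pi_ke=X^T\epsilon^k+o_P(1).$$

Also $\hat\sigma$ and $\hat\sigma_k$ tend to one in probability.

**Step 3: changing the ordering.** Put $\Delta=n^{-2}\sum_i|S_i(b)\triangle S_i(b')|$. We claim that

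$$\big|\|v\|_b-\|v\|_{b'}\big|\le\omega_v(2\sqrt\Delta)+2\Delta^{1/4}\|v\|_{\mathcal S}. \tag{7}$$

Call $i$ bad if $|S_i(b)\triangle S_i(b')|>\sqrt\Delta\,n$. At most $\sqrt\Delta\,n$ indices are bad, so for CvM the claim follows from Minkowski's inequality.

For KS, take a good index $l\in S_i(b)$ with the largest $x_l^Tb$. The set $S_i(b)\setminus S_l(b)$ contains only bad indices, so $|S_i(b)\triangle S_l(b')|\le2\sqrt\Delta\,n$. If there is no such $l$, compare $S_i(b)$ with the empty set. Exchanging $b$ and $b'$ completes the proof of (7).

Write $Z_0=X^T\epsilon$ and $Z_k=X^T\epsilon^k$. By (A2), these converge to independent standard normal vectors. Weak convergence to a nonsingular normal law is uniform over half-spaces. Hence $Z_0$ or $Z_0+Z_k$ lies within $\eta\sqrt d$ of a given hyperplane with probability at most $C\eta+o(1)$, uniformly over hyperplanes.

Let $[\,\cdot\,]$ round each coordinate to a multiple of $\eta$. Apply the last bound to each pair $x_i\ne x_j$. It gives $E\Delta\le C\eta+o(1)$ when $\hat\beta$ is compared with $\beta+[Z_0]$, and when $\hat\beta^k$ is compared with $\beta+[Z_0+Z_k]$. By (5) and (7), the vector $(T,T^1,\dots,T^K)$ differs from

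$$\big(\|\epsilon\|_{\beta+[Z_0]},\ \|\epsilon^1\|_{\beta+[Z_0+Z_1]},\dots,\|\epsilon^K\|_{\beta+[Z_0+Z_K]}\big) \tag{8}$$

by an error that vanishes in probability as $n\to\infty$ and then $\eta\to0$.

**Step 4: normal approximation.** By tightness we need only consider a bounded number of grid points $b$. For each of them the sets $S_i(b)$ are nested. We can therefore choose at most $1/\delta+1$ of these sets so that every $S_i(b)$ is within $\delta n$ of a chosen one. By (5), this replacement changes (8) little when $\delta$ is small.

The resulting vector is a function of the $Z_k$ and of boundedly many linear forms $\epsilon(S)$ and $\epsilon^k(S)$. Their coefficient vectors have length at most one, and entries at most $n^{-1/2}+\max_iP_{ii}^{1/2}$ in absolute value. Pass to a subsequence along which their covariances and the CvM weights converge. Lindeberg's theorem then gives the same limit as for normal errors, since the function is continuous off the rounding boundaries.

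For normal errors, $X^Tg$ is independent of $Mg$. Thus $(T,T^1,\dots,T^K)$ is asymptotically equal in law to

$$\big(\|g\|_{\beta+Z},\ \|g^1\|_{\beta+Z+Z^1},\dots,\|g^K\|_{\beta+Z+Z^K}\big), \tag{9}$$

where all the variables are independent and standard normal.

**Step 5: absence of ties.** Take any $b$ that separates distinct design points, as almost every $b$ does, and put $F(t)=\Pr(\|g\|_b\le t)$. We show that $F$ is equicontinuous, uniformly in such $b$ and in large $n$.

Go through the design points in the order given by $b$, and close a group as soon as it holds at least $c_0n/(p+1)$ observations. At least $p+1$ groups are closed. Otherwise the last points of the closed groups would carry more than $(1-c_0)n$ observations, contrary to (A3).

The indicators of the groups are orthogonal and $P$ has rank $p$. So some group $G$ has $|M\mathbf 1_G|^2\ge|G|/(p+1)$. Since $G$ is the difference of two initial segments, some $S=S_l(b)$ has $|M\mathbf 1_S|^2\ge\kappa n$, where $\kappa=c_0/\{4(p+1)^2\}$.

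Let $u=M\mathbf 1_S/|M\mathbf 1_S|$. At least $\kappa n/4$ indices $i\in S$ satisfy $|S\setminus S_i(b)|<\kappa n/4$, and for these $u(S_i(b))\ge\sqrt\kappa/2$. Hence $\|u\|_b\ge\kappa/4$ for both statistics. On any line parallel to $u$, the set $\{\|\cdot\|_b\le t\}$ is therefore an interval of length at most $8t/\kappa$. This gives

$$F(t)\le4t/\kappa. \tag{10}$$

For a lower bound, choose $\delta$ with $\Pr(\omega_g(\delta)\le t/2)\ge1/2$, and use the chosen sets of Step 4. By the Khatri–Šidák inequality (Šidák, 1967), a symmetric convex set and a symmetric slab are nonnegatively correlated under a centered normal law. Hence

$$F(t)\ge F_0(t):=\tfrac12\{1-2\bar\Phi(t/2)\}^{1/\delta+1}>0.$$

The set $\{(v,t):\|v\|_b\le t\}$ is convex, so $F$ is log-concave (Prékopa, 1973). For $t\ge2t_0$ and $s>0$ it follows that

$$F(t+s)-F(t)\le\log F(t+s)-\log F(t)\le(s/t_0)\log\{1/F_0(t_0)\}.$$

Together with (10), this proves equicontinuity.

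**Step 6: conclusion.** By Step 5, the probability that the first coordinate of (9) is within $s$ of another coordinate tends to zero with $s$, uniformly in large $n$. So $K^{-1}\sum_{k\le K}I(T^k\ge T)$ has asymptotically the same law as its counterpart for (9). Each of these averages is within $1/(2\sqrt K)$ in $L^2$ of its conditional expectation. The two conditional expectations are $Q_n+o_P(1)$ and $\tilde Q_n$. Letting $K\to\infty$ proves (i).

For the fixed-order test, the same proof gives (2) without $Z'$. Given $Z$, the two statistics in (2) are then i.i.d. with a continuous law. This proves (ii).

For a discrete design, the order of $y_j$ and $y_l$ at $\beta+z$ is given by the sign of $u_{jl}^T\beta+u_{jl}^Tz$. In the limit, finitely many hyperplanes cut $\mathbb R^d$ into open convex cells $\mathcal C$, on each of which the ordering is constant. On $\mathcal C$ the statistic converges in law to a seminorm of a finite-dimensional normal vector. By (10) this seminorm is not degenerate, so its survival function $\bar F_{\mathcal C}$ is continuous and strictly decreasing on $[0,\infty)$. Hence $\tilde Q_n$ converges in law to

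$$Q_\infty=\sum_{\mathcal C}\Pr(Z+Z'\in\mathcal C\mid Z)\,\bar F_{\mathcal C}(T_\infty), \tag{11}$$

where $T_\infty$ has survival function $\bar F_{\mathcal C}$ given $Z\in\mathcal C$. The law of $Q_\infty$ is continuous, so (iii) holds with $R(\alpha)=\Pr(Q_\infty\le\alpha)$. ∎

### S2 Two Gaussian inequalities

**Lemma 1.** *For a finite measure $\mu$ on $\mathbb R^m$ with compact support and $0\le\gamma<1$,*

$$\Big(\int e^{\gamma|x|^2/2}\,d\mu\Big)^2\le(1-\gamma^2)^{-m/2}\iint e^{x^Ty}\,d\mu(x)\,d\mu(y).$$

*Proof.* Let $G\sim N(0,I_m)$, and put

$$U=\int e^{x^TG-|x|^2/2}\,d\mu(x),\qquad V=\exp\Big\{\frac{\gamma|G|^2}{2(1+\gamma)}\Big\}.$$

Gaussian integration gives

$$EU^2=\iint e^{x^Ty}d\mu\,d\mu,\qquad EV^2=\Big(\frac{1+\gamma}{1-\gamma}\Big)^{m/2},\qquad EUV=(1+\gamma)^{m/2}\int e^{\gamma|x|^2/2}d\mu .$$

The Cauchy–Schwarz inequality gives the result. ∎

**Lemma 2.** *Let $w\ge0$ be bounded and measurable on $\mathbb R^m$, and not almost everywhere zero. Then $\Lambda(w)\le(4/3)^{m/2}$, with equality for $w(z)=e^{-|z|^2/2}$.*

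*Proof.* Put $h=\phi*w>0$ and $f=w/h$, so that $\phi*(fh)=h$. As in the Schur test, we use

$$2u(x)u(y)\le u(x)^2\frac{h(y)}{h(x)}+u(y)^2\frac{h(x)}{h(y)}.$$

For every $u\ge0$ this gives

$$\iint\phi(x-y)f(x)f(y)u(x)u(y)\,dx\,dy\le\int fu^2 .$$

Take $u=\sqrt\phi\,\mathbf 1_B$ for a ball $B$. Let $\nu$ be the measure with density $f\phi\mathbf 1_B$, and let $a<\infty$ be its mass. The last inequality becomes

$$\iint e^{x^Ty-|x|^2/4-|y|^2/4}\,d\nu\,d\nu\le a .$$

By Lemma 1 with $\gamma=1/2$ and $d\mu=e^{-|x|^2/4}d\nu$, the left side is at least $(3/4)^{m/2}a^2$. Thus $a\le(4/3)^{m/2}$, and we let $B$ increase to $\mathbb R^m$.

For $w(z)=e^{-|z|^2/2}$ we have $f(z)=2^{m/2}e^{-|z|^2/4}$, so $\int f\phi=(4/3)^{m/2}$. ∎

### S3 Proof of Theorem 2

**The limit and the upper bounds.** Each survival function in (11) satisfies

$$\bar F_{\mathcal C}(t)\sim a_{\mathcal C}\,t^{b_{\mathcal C}}\exp\{-t^2/(2s_{\mathcal C}^2)\},\qquad t\to\infty,$$

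for constants $a_{\mathcal C}>0$ and $b_{\mathcal C}$. For KS, $s_{\mathcal C}^2$ is the largest variance of a partial sum. The relation follows from Bonferroni's inequalities, after removing partial sums that agree up to sign. For CvM, $s_{\mathcal C}^2$ is the largest eigenvalue of the quadratic form, and the relation is due to Zolotarev (1961).

There is therefore a cell $\mathcal C_0$ such that $\bar F_{\mathcal C}/\bar F_{\mathcal C_0}\to w_{\mathcal C}\in[0,1]$ for every $\mathcal C$. Put $w=w_{\mathcal C}$ on $\mathcal C$.

Fix $z\in\mathcal C$. Given $Z=z$, the test rejects when $T_\infty\ge t(z,\alpha)$, where

$$\sum_{\mathcal C'}\Pr(z+Z'\in\mathcal C')\,\bar F_{\mathcal C'}(t(z,\alpha))=\alpha .$$

As $\alpha\to0$, the critical value tends to infinity, and $\alpha\sim(\phi*w)(z)\,\bar F_{\mathcal C_0}(t(z,\alpha))$. Hence

$$\alpha^{-1}\Pr(Q_\infty\le\alpha\mid Z=z)\to w(z)/(\phi*w)(z).$$

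The left side is at most $1/\Pr(z+Z'\in\mathcal C)$. The cell $\mathcal C$ is convex and contains a fixed ball. So it contains a ball of radius at least $1/\{C(1+|z|)\}$ within bounded distance of $z$. The left side is therefore at most $C(1+|z|)^d$. Dominated convergence proves (3), and Lemma 2 gives $\Lambda\le(4/3)^{d/2}$.

Now suppose that $|\beta|\to\infty$, and let $\beta_*$ be a limit point of $\beta/|\beta|$. A limiting hyperplane arises only when $u_{jl}^T\beta$ has a finite limit, and then $\lim u_{jl}$ is orthogonal to $\beta_*$. Thus $w$ is constant in the direction $\beta_*$. Lemma 2 in dimension $d-1$ gives $\Lambda\le(4/3)^{(d-1)/2}$. For $d=1$, $w$ is constant and $\Lambda=1$.

**The construction.** Let $m=d-1\ge1$. Let $A\subset\mathbb R$ be a finite union of bounded open intervals $(a_i,b_i)$ with disjoint closures. List the affine functions $z_l-a_i$ and $b_i-z_l$ on $\mathbb R^m$, for all $l$ and $i$, as

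$$f_s(z)=\xi_s^Tz+c_s,\qquad s=1,\dots,\ell.$$

For almost every $z$, the number of these functions that are positive at $z$ is

$$j(z)=\ell/2+\#\{l:z_l\in A\}. \tag{12}$$

We describe the design in its original coordinates, before the normalization of Section 2.1. Let $v_1,\dots,v_p$ be the vertices of a regular simplex in $\mathbb R^d$ with mean zero and identity covariance. Rotate it so that the last coordinates of the vertices are distinct. Fix $0<q<1/(2\ell)$.

At each vertex $v$ we place a cluster of points. Its center $v$ has limiting share $(1-\ell q)/p$. Its $\ell$ satellites

$$v+n^{-1}\big(\xi_s,\ c_s/\sqrt n\big),\qquad s=1,\dots,\ell,$$

have limiting share $q/p$ each. Take $\sigma=1$ and the slope $(0,\dots,0,1)$. This design is discrete, and $|\beta|\to\infty$ after normalization.

The covariance matrix of the design tends to the identity. So $\sqrt n$ times the first $m$ estimated slopes converges to a standard normal vector $z$, and the last estimated slope tends to one. The clusters are ordered by their last coordinates. Within a cluster, the fitted value of satellite $s$ minus that of the center is $n^{-3/2}\{f_s(z)+o_P(1)\}$. In the limit, every cluster is therefore ordered as $\ell-j$ satellites, the center, and $j$ satellites, where $j=j(z)$.

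The vertices are affinely independent and the clusters shrink to them. Hence, on vectors that are constant at each design point, $M$ converges to centering within clusters. The limiting process consists of $p$ independent Brownian bridges $B_1,\dots,B_p$, each multiplied by $p^{-1/2}$ and evaluated at

$$q,\ 2q,\dots,(\ell-j)q,\qquad1-jq,\ 1-(j-1)q,\dots,1 .$$

In particular, its law depends on $z$ only through $j$.

Since $j\ge\ell/2$, the largest variance is $jq(1-jq)/p$, which is strictly increasing in $j$. The CvM statistic is

$$T_\infty^2=p^{-2}\Big\{(1-\ell q)\sum_{i=1}^pB_i(1-jq)^2+\mathrm{Rem}\Big\}. \tag{13}$$

Here $\mathrm{Rem}$ is the contribution of the satellites. It is a nonnegative quadratic form with mean at most $p\ell^2q^2$. The largest eigenvalue of (13) is thus $p^{-2}\{jq+O(q^2)\}$, which is also strictly increasing in $j$ when $q$ is small.

By (12), $j$ is maximal exactly on $A^m$. For both statistics we therefore have $w=\mathbf 1_{A^m}$, and

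$$\Lambda=\Lambda(\mathbf 1_A)^m .$$

It remains to choose $A$. Let $w_0(x)=e^{-x^2/2}$ and $H>0$, and take

$$A=\bigcup_{i\in\mathbb Z,\ |i\eta|\le H}\big(i\eta,\ i\eta+\tfrac12\eta\,w_0(i\eta)\big).$$

As $\eta\to0$, the function $\mathbf 1_A$ converges weakly to $\frac12w_0\mathbf 1_{[-H,H]}$. Its convolution with $\phi$ converges locally uniformly to a positive function. Therefore

$$\Lambda(\mathbf 1_A)\to\Lambda(w_0\mathbf 1_{[-H,H]})\ge\int_{-H}^H\frac{w_0\,\phi}{\phi*w_0}.$$

By Lemma 2, the right side tends to $(4/3)^{1/2}$ as $H\to\infty$. This proves that the supremum is $(4/3)^{(d-1)/2}$. ∎

### S4 Proof of Theorem 3

**(i)** By Theorem 1, it suffices to prove the bound for $\Pr(\tilde Q_n\le\alpha)$, for all $n$ and $\alpha$. Let $\nu$ be the law of $(Z,g)$ restricted to the event $\{\tilde Q_n\le\alpha\}$, and let $a$ be its mass. For $(z,g)$ in this event,

$$\alpha\ge\int I\big(\|g'\|_{\beta+z'}\ge\|g\|_{\beta+z}\big)\,e^{z^Tz'-|z|^2/2}\,d\nu(z',g'),$$

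because $\phi(z'-z)/\phi(z')=e^{z^Tz'-|z|^2/2}$.

Integrate over $\nu$ and symmetrize, using that one of any two values is at least as large as the other. This is the pairwise comparison behind factor-two bounds such as that of Barber et al. (2021). We obtain

$$2\alpha a\ge\iint e^{z^Tz'}\min\big(e^{-|z|^2/2},e^{-|z'|^2/2}\big)\,d\nu\,d\nu=\int_0^\infty e^{-t}\mathcal E(t)\,dt,$$

where $\mathcal E(t)$ is the integral of $e^{z^Tz'}$ with respect to $\nu\otimes\nu$ over $\{|z|^2\le2t,\ |z'|^2\le2t\}$.

For $1/2<\gamma<1$, Fubini's theorem, Lemma 1 and the Cauchy–Schwarz inequality give

$$\begin{aligned}a&=\gamma\int_0^\infty e^{-\gamma t}\int_{|z|^2\le2t}e^{\gamma|z|^2/2}\,d\nu\,dt\\&\le\gamma(1-\gamma^2)^{-d/4}\int_0^\infty e^{-\gamma t}\mathcal E(t)^{1/2}dt\ \le\ \gamma(1-\gamma^2)^{-d/4}\Big(\frac{2\alpha a}{2\gamma-1}\Big)^{1/2}.\end{aligned}$$

Take $\gamma=1/2+1/(4d)$. Then $2\gamma^2/(2\gamma-1)\le9d/4$. Also $1-\gamma^2\ge\frac34\{1-5/(12d)\}$, so Bernoulli's inequality gives $(1-\gamma^2)^{-d/2}\le(12/7)^{1/2}(4/3)^{d/2}$. Since $\frac94(12/7)^{1/2}<3$, the bound follows.

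**(ii)** Use the construction of S3 with $A=(-1,1)$, and regard $Z$ and $Z'$ as vectors in $\mathbb R^m$. Let $T_\infty^*$ be the limiting permuted statistic, whose ordering is determined by $Z+Z'$. By (13), as $q\to0$, the variables $p^2T_\infty^2/q$ and $p^2T_\infty^{*2}/q$ converge in law to $j(Z)\chi_p^2$ and $j(Z+Z')\chi_p^2$, each with independent factors.

By (12), $j(Z)-m$ and $j(Z+Z')-m$ are binomial with $m$ trials. Their success probabilities are $0.682\ldots$ and $0.520\ldots$, respectively. Chernoff's bounds give absolute constants $c,C$ such that

$$\Pr\big(j(Z)\chi_p^2\le1.6\,mp\big)+\Pr\big(j(Z+Z')\chi_p^2\ge1.6\,mp\big)\le Ce^{-cd}.$$

Hence, for small $q$, there is a number $t$ with $\Pr(T_\infty\le t)+\Pr(T_\infty^*\ge t)\le2Ce^{-cd}$. On $\{T_\infty>t\}$ we have $Q_\infty\le\Pr(T_\infty^*\ge t\mid Z)$. Markov's inequality now gives

$$1-R(\alpha)\le\Pr(T_\infty\le t)+\Pr(T_\infty^*\ge t)/\alpha\le2Ce^{-cd}/\alpha .\qquad∎$$

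### S5 Proof of Theorem 4

By Theorem 1 we may work with (2), whose law here does not depend on $r$. Write the mean of block $l$ as a constant plus $U_l/\sqrt{2r}$. Write half the treatment difference in that block as $\tau+V_l/\sqrt{2r}$. The $U_l$ and $V_l$ are independent and standard normal.

Put $t=b+\sqrt L\,\bar V$ and $h=|t|/\sqrt L$. The variable $t\sim N(b,1)$ is independent of the $U_l$ and of the $V_l-\bar V$. Up to location and scale, the two fitted values in block $l$ are $U_l\pm h$. The two residual sums, divided by $\sqrt n$, are $\pm(V_l-\bar V)/(2\sqrt L)$. Up to a common sign, the process is therefore

$$W(s)=\frac1{2\sqrt L}\sum_{l=1}^L(V_l-\bar V)\,I(s-h<U_l\le s+h). \tag{14}$$

The permuted process has the same form, with new $V_l$. In it the $U_l$ are i.i.d. $N(0,2)$, and $t$ is replaced by $t+\zeta'$, with $\zeta'$ an independent standard normal variable.

We study (14) for a fixed $t\ne0$ and i.i.d. $U_l\sim N(0,v)$ with density $f$. Let $n(s)$ be the number of $U_l$ in the window $(s-h,s+h]$, and let $\Gamma(s)$ be the sum of the corresponding $V_l$.

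**Window counts.** Split $[-\log L,\log L]$ into intervals of length $\eta h$. With probability tending to one, no $U_l$ lies outside this range. By Bernstein's inequality, with probability tending to one every interval count is within $L^{1/3}=o(hL)$ of its mean. Since $\eta$ is arbitrary and $f$ is Lipschitz,

$$\sup_s|n(s)/(2hL)-f(s)|=o_P(1). \tag{15}$$

Thus $\sup_s|\bar V|\,n(s)=O_P(1)$. This is negligible against $(hL)^{1/2}$, so we may replace $W$ by $\Gamma/(2\sqrt L)$.

**The CvM statistic.** Given the $U_l$, consider the average of $\Gamma(s)^2/(2hL)$ over the $2L$ points $s=U_l\pm h$. By (15), its mean tends in probability to $\int f^2=1/(2\sqrt{\pi v})$. Two values of $\Gamma$ are independent unless their arguments are within $2h$ of each other, and only a fraction $O_P(h)$ of the pairs are that close. The variance of the average is therefore $O_P(h)$. Hence

$$T^2=\frac{1+o_P(1)}{4\sqrt{\pi L}}\cdot\frac{|t|}{\sqrt v}.$$

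**The KS statistic.** The interval $[-\eta,\eta]$ contains about $\eta/h$ disjoint windows. Their sums are conditionally independent normal variables, with variances at least $2hL\{f(\eta)-o_P(1)\}$. Letting $\eta\to0$ gives

$$\sup_s\Gamma(s)^2\ge\{1-o_P(1)\}\,4hLf(0)\log(1/h).$$

For the reverse inequality, sort the $U_l$ and embed the partial sums of the $V_l$ in a Brownian motion on $[0,L]$. By (15), each $\Gamma(s)$ is an increment over a time of at most $2hL\{f(0)+o_P(1)\}$. Brownian scaling and Lévy's modulus of continuity give the matching upper bound. Since $f(0)=(2\pi v)^{-1/2}$ and $\log(1/h)\sim\frac12\log L$,

$$T^2=\frac{\{1+o_P(1)\}\log L}{\sqrt{8\pi L}}\cdot\frac{|t|}{\sqrt v}.$$

**Conclusion.** Apply these formulas conditionally on $(t,\zeta')$, with $v=1$ for the observed statistic and $v=2$ for the permuted one. For both KS and CvM, the ratio of the squared permuted statistic to the squared observed statistic is

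$$\frac{|t+\zeta'|}{\sqrt2\,|t|}+o_P(1).$$

The leading term equals one with probability zero. Taking conditional probabilities given the data, we obtain

$$\tilde Q_n=\Pr\big(|t+\zeta'|\ge\sqrt2\,|t|\ \big|\ t\big)+o_P(1)=\psi(|t|)+o_P(1).$$

The function $\psi$ is continuous and strictly decreasing, which proves the stated limit. This design has $d=L$, so letting $b\to\infty$ shows that $\mathrm{Size}_d(\alpha)\to1$. ∎
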